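# DC-Flood: The Optimal Query Exponent for Difference-of-Convex Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many oracle queries are needed to sample from $\pi\propto\exp(-f-r_1+r_2)$ in high dimension. Here $f$ is smooth and $\mu$-strongly convex, $r_1$ and $r_2$ are convex and Lipschitz, and $r_2$ has Lipschitz constant $G$. Put $g=G/\sqrt\mu$. Up to polynomial factors, the worst-case complexity is $e^{g^2/2}$ when only the total potential can be queried, and $e^{g^2/8}$ when its components can be queried separately. Access to the difference-of-convex (DC) decomposition is therefore worth exactly a fourth root. The optimal algorithm, DC-Flood, flattens $r_2$ below an adaptively found level. Its analysis rests on a new dimension-free Poincaré inequality and extends to distant dissipative $f$. We also show that proximal operators cannot remove the polynomial factor: even when $r_2=0$, sampling can require $\Omega(\sqrt d/b^2)$ proximal evaluations at $b$ bits of precision.

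## 1. Introduction

Many Bayesian computations come down to drawing from a density $\pi\propto e^{-V}$ on $\mathbb R^d$. The usual tool is a discretization of the Langevin diffusion
$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t. \tag{1}$$
When $V$ has several wells, the diffusion must climb between them, and its cost is exponential in the barrier height.

Luu and Wang (2026) studied nonconvex, nonsmooth potentials of the form
$$V=f+r_1-r_2, \tag{2}$$
where $f$ is smooth and $r_1,r_2$ are convex. This covers the $\ell_1-\ell_2$ and capped-$\ell_1$ priors, as well as learned differences of input-convex networks. Their algorithm, DC-LA, treats $r_1$ and $r_2$ separately through their proximal operators. They prove convergence under distant dissipativity, with constants that are exponential in the inverse smoothing parameter.

Two questions lie behind this design. *Does the DC decomposition make sampling easier, and by how much? Do proximal operators remove the cost of nonsmoothness, as they do in optimization?* We answer the first up to polynomial factors and the second in the negative.

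Our algorithm replaces $r_2$ by
$$h_\ell=\log\bigl(1+e^{r_2-\ell}\bigr), \tag{3}$$
which is nearly constant where $r_2$ is far below the level $\ell$. It samples from $e^{-f-r_1+h_\ell}$ and keeps the point $x$ with probability $1-e^{-h_\ell(x)}$. Let $f$ be $L$-smooth and $(\mu,R)$-distant dissipative, let $r_2$ be $G$-Lipschitz, and put $g=G/\sqrt\mu$. We prove the following.

- **(a)** DC-Flood reaches total variation error $\varepsilon$ with $e^{g^2/8+O(LR^2)}$ function evaluations, times a polynomial in the parameters and $\log(1/\varepsilon)$. For $R=0$, a variant uses a dimension-free number of evaluations of $r_2$ and allows any convex $r_1$.
- **(b)** In high dimension, every algorithm needs $\Omega(e^{g^2/8})$ queries, even with exact proximal operators.
- **(c)** If only $V$ can be queried, the optimal exponent is $g^2/2$, the exponent of the diffusion (1).
- **(d)** The other two factors in (a) are also needed. The cost can be exponential in $LR^2$, and it can be polynomial in $d$ even for a convex potential with a finite-precision proximal oracle.

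| Access | Upper bound | Lower bound |
|---|---|---|
| $V$ only | $\mathrm{poly}\cdot e^{g^2/2}$, from Eberle (2016) | $\Omega(e^{g^2/2})$, Theorem 5.1(b) |
| $f,r_1,r_2$ separately | $\mathrm{poly}\cdot e^{g^2/8}$, Theorems 4.3 and 4.5 | $\Omega(e^{g^2/8})$, Theorem 5.1(a) |

*Table 1. Query complexity for strongly convex $f$.*

**Contributions.** The main tool is Theorem 4.1. Let $\nu\propto e^{-f-r_1}$ be strongly log-concave. Up to polynomial factors, the Poincaré constant of $\pi$ can be as large as $e^{g^2/2}$, but that of $(\nu+\pi)/2$ never exceeds $e^{g^2/8}$. To our knowledge, no earlier algorithm for this class had an exponent below $g^2/2$. A second construction (Theorem 5.4) gives convex bodies for which projection is polynomially cheaper than sampling.

### Related work

**Nonsmooth and proximal samplers.** Xin and Zhang (2026) and Lytras et al. (2026) give recent guarantees for nonsmooth Langevin schemes. The proximal sampler (Lee et al., 2021; Chen et al., 2022) reaches high accuracy for nonsmooth potentials (Fan et al., 2023). Liu and Chewi (2026) treat composite targets given a restricted Gaussian oracle, the sampling analogue of a proximal operator. For smooth targets, the dimension dependence can be subpolynomial (OpenAI, 2026; Guo et al., 2026). In the nonconvex case, these guarantees scale with the Poincaré or log-Sobolev constant of $\pi$ itself.

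**Lipschitz perturbations.** Aida and Shigekawa (1994), Eberle (2016), and Brigati and Pedrotti (2025) control such constants under Lipschitz perturbations of the potential. Ma et al. (2019) obtain $e^{O(LR^2)}$ bounds for locally nonconvex potentials. Importance sampling from $\nu$ needs about $e^{\mathrm{KL}(\pi\|\nu)}$ draws (Chatterjee and Diaconis, 2018), which can again be $e^{g^2/2}$.

**Modified landscapes.** Filling the wells of a potential is an established device in molecular dynamics (Rahman and Tully, 2002; Hamelberg et al., 2004). We instead flatten the concave part of $V$ where it is high. The resulting measure is a defensive mixture (Hesterberg, 1995), and also the marginal of simulated tempering (Marinari and Parisi, 1992) with two temperatures. The device is thus familiar, and our contribution is its analysis and optimality. Earlier analyses of tempering assume a decomposition into well-behaved modes (Woodard et al., 2009; Ge et al., 2018). The mixture bounds of Chafaï and Malrieu (2010) involve the constants of both components, so they do not improve on that of $\pi$.

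**Lower bounds.** Hidden modes give exponential lower bounds in Ge et al. (2018), Chak (2024), and He and Zhang (2025). Theorem 5.1 uses the same principle with instances tuned to the sharp exponents. Theorem 5.4 adapts the random-matrix argument of Braverman et al. (2020), which Chewi et al. (2023) applied to Gaussian sampling with gradient queries.

## 2. Preliminary

Throughout, $C,c>0$ are universal constants, and $\mathrm{poly}$ is a universal polynomial.

### 2.1. Dissipativity and proximal operators

A function $f$ is $L$-smooth if $\nabla f$ is $L$-Lipschitz. It is $(\mu,R)$-distant dissipative if
$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\mu\|x-y\|^2\quad\text{whenever }\|x-y\|\ge R.$$
The case $R=0$ is strong convexity. For convex $r$, the minimum over $x$ of $r(x)+\|x-y\|^2/(2\lambda)$ is the Moreau envelope $r^\lambda(y)$, and the minimizer is $\operatorname{Prox}_{\lambda r}(y)$.

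### 2.2. Functional inequalities

The Poincaré constant $C_P(\rho)$ is the least $K$ such that $\operatorname{Var}_\rho F\le K\int\|\nabla F\|^2d\rho$ for all locally Lipschitz $F\in L^2(\rho)$. We say that $\nu$ satisfies a log-Sobolev inequality with defect $D\ge0$ if, for all such $F$,
$$\operatorname{Ent}_\nu(F^2)\le2\int\|\nabla F\|^2d\nu+D\int F^2d\nu. \tag{4}$$
A $1$-strongly log-concave $\nu$ satisfies (4) with $D=0$ and has $C_P(\nu)\le1$. Under such a $\nu$, every $g$-Lipschitz $h$ obeys
$$\mathbb E_\nu e^{t(h-\mathbb E_\nu h)}\le e^{t^2g^2/2},\qquad t\in\mathbb R \tag{5}$$
(Bobkov and Ledoux, 2000; Ledoux, 2001).

### 2.3. The proximal sampler

For a target $\rho$ and step size $\eta$, the proximal sampler moves from $x$ to $y\sim\mathcal N(x,\eta I)$. It then draws the next point from the law proportional to $e^{-\|x-y\|^2/(2\eta)}\rho(dx)$.

**Lemma 2.1** (Chen et al., 2022). *This chain preserves $\rho$, and each step multiplies the $\chi^2$ divergence from $\rho$ by at most $(1+\eta/C_P(\rho))^{-2}$.*

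No smoothness is needed. Let $X\sim\rho$, $Y\sim\mathcal N(X,\eta I)$ and $u(X)=\mathbb E[\phi(Y)\mid X]$. Gaussian integration by parts gives $\eta\|\nabla u(X)\|^2\le\operatorname{Var}(\phi(Y)\mid X)$. Hence $\operatorname{Var}\phi(Y)\ge(1+\eta/C_P(\rho))\operatorname{Var}u(X)$. The transition operator is the map $\phi\mapsto u$ composed with its adjoint, which gives the claim.

### 2.4. Oracles

A *local query* to a function returns its restriction to an arbitrarily small neighbourhood of a chosen point. In particular, it reveals the value and all subgradients there.

- The **sum oracle** answers local queries to $V$.
- The **split oracle** answers local queries to $f$, $r_1$ or $r_2$, and evaluates $\operatorname{Prox}_{\lambda r_i}(y)$ for any $\lambda$ and $y$.

Algorithms may be randomized and adaptive. They are given bounds on the parameters of the problem.

## 3. Flooding algorithm for DC regularizers

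**Assumption 1.** $f$ is $L$-smooth and $(\mu,R)$-distant dissipative.

**Assumption 2.** $r_1$ and $r_2$ are convex, with Lipschitz constants $G_1$ and $G$.

By their Lemma 4.1, this is the class of Luu and Wang (2026) with two Lipschitz components. For a tolerance $\varepsilon\in(0,1/2)$, define
$$D=\frac{(L+\mu)R^2}{2},\qquad \Theta=2+d+\frac L\mu+\sqrt\mu R+\frac{G_1+G+\|\nabla f(0)\|}{\sqrt\mu}+\log\frac1\varepsilon.$$
The quantities $g,D,\Theta$ are invariant under rescaling of $x$. In Sections 3 and 4 and their proofs we take $\mu=1$, so that $G=g$.

**The flooded measure.** Put $U=f+r_1$, $\nu\propto e^{-U}$ and $Z=\int e^{r_2}d\nu$. The function $h_\ell$ in (3) is nonnegative, convex and $g$-Lipschitz. With $z_\ell=Ze^{-\ell}$, the probability measure proportional to $e^{h_\ell}\nu$ is
$$\pi_\ell=\frac{e^{h_\ell}\nu}{1+z_\ell}=\frac{\nu+z_\ell\pi}{1+z_\ell}. \tag{6}$$
Call $\ell$ *admissible* if $\ell\ge\log Z-1$. Then $\int e^{h_\ell}d\nu\le1+e\le4$. Since $Z$ is unknown, we start at a high level and lower it.

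> **DC-Flood**$(\ell_0,J,n)$. For $\ell=\ell_0,\ell_0-1,\dots,\ell_0-J$, repeat the following $n$ times.
>
> 1. Draw a fresh approximate sample $X$ from $\pi_\ell$ with the proximal sampler.
> 2. With probability $1-e^{-h_\ell(X)}$, stop and return $X$.
>
> If no sample is accepted, return $0$.

**Lemma 3.1.** *Suppose that $\log Z\le\ell_0\le\log Z+J$, and that each draw at an admissible level has total variation error at most $\delta$. Then the output is within $n(J+1)\delta+2^{-n}$ of $\pi$ in total variation.*

The proof is in Appendix B.1.

## 4. Convergence Analysis of DC-Flood

We first bound the Poincaré constant of $\pi_\ell$, and then derive two complexity bounds.

### 4.1. The flooding inequality

The following theorem, proved in Appendix B.2, assumes no convexity.

**Theorem 4.1.** *Let $\nu$ be an absolutely continuous probability measure satisfying (4). Let $h\ge0$ be $g$-Lipschitz with $\int e^hd\nu\le4$. Then $\rho\propto e^h\nu$ satisfies*
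$$C_P(\rho)\le C\Bigl[C_P(\nu)+(1+g)^6(1+D)^2\Bigr]e^{g^2/8+D}.$$

Taking $h=h_{\log Z}$ gives the bound for $(\nu+\pi)/2$ stated in the introduction.

**Remark 4.2.** The exponent can be understood as follows. Suppose that a well $A$ has constant mass and a negligible boundary. Herbst's argument then applies inside $A$ and gives $\int_Ae^{\beta h}d\nu\gtrsim e^{-\beta(1-\beta)g^2/2}$. So the well is already visible under $\nu$, which mixes quickly. Along the way its mass never falls below about $e^{-g^2/8}$, so the boundary only has to be negligible on that scale. The condition $h\ge0$ ensures that the boundary does not gain weight as $\beta$ decreases. This is the purpose of flooding.

### 4.2. Strongly convex $U$

The DC algorithm reduces DC programming to a sequence of convex programs. The next theorem, proved in Appendix B.3, is a dimension-free sampling counterpart. A *convex draw* is a sample from $\nu$ or from one of the strongly log-concave laws $\nu_{y,\eta}\propto e^{-\|x-y\|^2/(2\eta)}\nu(dx)$.

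**Theorem 4.3.** *Let $U:\mathbb R^d\to(-\infty,\infty]$ be $1$-strongly convex with a full-dimensional domain, and let $r_2$ be $g$-Lipschitz. DC-Flood reaches total variation error $\varepsilon$ using at most*
$$C\bigl(1+g^2+\log(1/\varepsilon)\bigr)^9\,e^{g^2/8}$$
*evaluations of $r_2$ and convex draws.*

In particular, $r_1$ need not be Lipschitz and may encode constraints.

### 4.3. Distant dissipative $f$

Nonconvexity of $f$ adds a defect to (4) but leaves its leading constant unchanged. This preserves the exponent $1/8$. The next lemma is derived from known results in Appendix B.4.

**Lemma 4.4.** *Under Assumptions 1 and 2, $\nu$ satisfies (4), and*
$$C_P(\nu)\le C(1+R)^2e^{D/4},\qquad C_P(\pi)\le C(1+R+g)^2e^{g^2/2+D/4}.$$

We obtain an end-to-end guarantee with no warm start and no sampling oracle. The proof is in Appendix B.5.

**Theorem 4.5.** *Under Assumptions 1 and 2, DC-Flood reaches total variation error $\varepsilon$ using at most*
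$$\mathrm{poly}(\Theta)\,e^{g^2/8+5D/4}$$
*values of $U$ and $r_2$. From values of $V$ alone, the same error is reached with $\mathrm{poly}(\Theta)\,e^{g^2/2+D/4}$ queries.*

## 5. Lower bounds

### 5.1. Sharp exponents

**Theorem 5.1.** *Consider an algorithm that makes at most $N$ queries and has total variation error at most $1/4$ on every instance of the stated class.*

- **(a)** *Let $g\ge3$, $d\ge g^6$, $f=\|x\|^2/2$ and $r_1=0$, and let $r_2$ be convex and $g$-Lipschitz. With the split oracle, $N+1\ge e^{g^2/8}/8$.*
- **(b)** *Let $g\ge3$ and $d\ge(2g)^6$. Take $r_1,r_2$ as in (a), and $f=\|x\|^2/2-\langle v,x\rangle$ with an unknown $\|v\|\le g$. With the sum oracle, $N+1\ge e^{g^2/2}/22$.*
- **(c)** *Let $R\ge16$, $d\ge R^6$ and $r_1=r_2=0$, and let $f$ be $1$-smooth and $(1/2,R)$-distant dissipative. Then $N+1\ge e^{R^2/512}/4$.*

The proof is in Appendix B.6. In (a) the measure $\nu$ is known, so convex draws are free, and Theorem 4.3 is also optimal up to its polynomial factor. Theorems 4.5 and 5.1 together give our main conclusion.

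**Corollary 5.2.** *Take $R=0$, $\varepsilon=1/4$, $g\ge3$, and all instances with $\Theta\le(2g)^7$. The optimal worst-case numbers of queries satisfy*
$$\log N_{\rm split}=\frac{g^2}{8}+O(\log g),\qquad \log N_{\rm sum}=\frac{g^2}{2}+O(\log g).$$

**Remark 5.3.** DC-LA uses the split oracle but does not obtain this gain. Take $d=1$, $f=x^2/2$, $r_1=0$, $r_2=g|x|$ and $X_0=g$, with step size $\gamma$ and smoothing parameter $\lambda$ in $(0,1)$. While $X_k\ge\lambda g$, its update is $X_{k+1}-g=(1-\gamma)(X_k-g)+\sqrt{2\gamma}\,\xi_k$ with standard Gaussian $\xi_k$. This recursion has variance at most $(1-\gamma/2)^{-1}$. By a union bound, placing mass $1/4$ on the negative half-line takes at least $\frac14\exp\bigl((1-\lambda)^2(1-\gamma/2)g^2/2\bigr)$ steps.

### 5.2. The cost of the convex part

Let $K\subset\mathbb R^d$ be an unknown convex body lying between the centered balls of radii $1/2$ and $2$. Take
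$$f=\|\cdot\|^2/400,\qquad r_1=200d\operatorname{dist}(\cdot,K),\qquad r_2=0. \tag{7}$$
The value, a subgradient and every proximal operator of $r_1$ at $y$ are explicit functions of the projection of $y$ onto $K$. A *$b$-bit oracle*, with $b\ge1$, accepts points of norm at most $2^b$ and returns this projection to within $2^{-b}$.

**Theorem 5.4.** *Let $d$ be large. An algorithm that has total variation error at most $1/4$ for (7), for every such $K$ and every $b$-bit oracle, must make at least $c\sqrt d/b^2$ queries.*

Sampling from (7) is a single call to the restricted Gaussian oracle of $r_1$. That oracle therefore cannot be simulated by $d^{o(1)}$ proximal evaluations of polylogarithmic precision. The proof, in Appendix B.7, hides an ill-conditioned matrix in the volumes of the sections of $K$ while keeping the projection problem well conditioned.

## 6. Conclusion

For strongly convex data terms and Lipschitz DC regularizers, the decomposition reduces the worst-case cost of sampling to its fourth root, and flooding attains this optimum. Proximal operators do not improve the exponent, and at finite precision they do not remove the polynomial factor.

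We have not optimized the polynomial factors. The sharp constant in front of $LR^2$ and the sharp exponent for $r_2$ with a Hölder gradient remain open. We do not claim that the rate in Theorem 5.4 is optimal.

## Appendix A. Lemmas

Both lemmas use Assumptions 1 and 2 with $\mu=1$.

**Lemma A.1.** *For all $x,y$ and $p\in\nabla f(x)+\partial r_1(x)$,*
$$U(y)\ge U(x)+\langle p,y-x\rangle+\tfrac12\|y-x\|^2-D.$$

*Proof.* For a unit vector $e$ and $s>0$, Assumption 1 gives
$$\langle\nabla f(x+se)-\nabla f(x),e\rangle\ge s-(L+1)s\mathbf 1_{s<R}.$$
Integrate along the segment from $x$ to $y$ and add the tangent inequality for $r_1$. ∎

**Lemma A.2.** *Let $h$ be $g$-Lipschitz, $W=U-h$ and $\rho\propto e^{-W}$. Given $K\ge1$ and $\delta\in(0,1)$, an implementation of the proximal sampler uses at most $K\,\mathrm{poly}(\Theta,\log K,\log(1/\delta))$ values of $W$. If $C_P(\rho)\le K$, its total variation error is at most $\delta$.*

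*Proof.* Smoothness and Lemma A.1 give
$$\tfrac14\|x\|^2-2\Theta^3\le W(x)-W(0)\le\Theta\|x\|^2+\Theta. \tag{8}$$
Hence, as measures,
$$\mathcal N(0,I/(2\Theta))\le e^{C\Theta^3}\rho\le e^{2C\Theta^3}\mathcal N(0,2I).$$
For a large constant $C_0$, put
$$Q=C_0\bigl(\Theta^3+\log K+\log(1/\delta)\bigr),\qquad\eta=\frac1{4dQ^4},\qquad N=\lceil KQ/\eta\rceil.$$
Start the exact chain from $\mathcal N(0,I/(2\Theta))$. By Lemma 2.1, its error after $N$ steps is at most $\delta/2$. By invariance, every iterate has law at most $e^{C\Theta^3}\rho$. So each auxiliary point satisfies $\|y\|\le Q$, except with probability $e^{-Q}$.

For such $y$,
$$|W(y+\xi)-W(y)|\le\Theta(1+Q)\|\xi\|+\tfrac\Theta2\|\xi\|^2\le1+Q^4\|\xi\|^2.$$
Propose $\xi$ with density proportional to $\exp\bigl(-(\frac1{2\eta}-Q^4)\|\xi\|^2\bigr)$, and accept $y+\xi$ with probability
$$\exp\bigl(W(y)-W(y+\xi)-1-Q^4\|\xi\|^2\bigr).$$
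An accepted point has the exact conditional law. Since $\mathbb E\,Q^4\|\xi\|^2\le1/2$, Jensen's inequality bounds the acceptance probability below by $e^{-3}$.

Abort and return $0$ if $\|y\|>Q$ or if $\lceil30Q\rceil$ consecutive proposals fail. The total probability of aborting is at most $2Ne^{-Q}\le\delta/2$, and the cost is $O(NQ)$. ∎

## Appendix B. Proofs

### B.1. Proof of Lemma 3.1

Let $\ell_*$ be the first level in the list with $\ell_*\le\log Z$. It exists, and every level up to and including it is admissible. Replace the draws at these levels by exact ones. This changes the output law by at most $n(J+1)\delta$.

By (6), the accepted part of an exact draw is the measure
$$(1-e^{-h_\ell})\pi_\ell=\frac{z_\ell}{1+z_\ell}\,\pi.$$
So, conditionally on stopping by level $\ell_*$, the output has law $\pi$. Since $z_{\ell_*}\ge1$, the probability of not stopping by then is at most $2^{-n}$. ∎

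### B.2. Proof of Theorem 4.1

Let $m=e^h\nu$, so that $\nu\le m$ and $m(\mathbb R^d)\le4$. Put
$$\theta=e^{-g^2/8-D-1},\qquad\Lambda=8\log(1/\theta)+16=g^2+8D+24.$$
Let $\varphi\ge0$ be bounded and Lipschitz, with $\nu(\varphi=0)\ge1/2$ and $\int\varphi^2dm=8$. We show that
$$\mathcal E:=\int\|\nabla\varphi\|^2dm\ge\theta\min\Bigl\{\frac1{\Lambda^2(1+g)^2},\ \frac1{48\,C_P(\nu)}\Bigr\}. \tag{9}$$
This suffices. For bounded Lipschitz $F$ with $\nu$-median $a$, apply (9) to suitable multiples of $(F-a)_+$ and $(F-a)_-$, and add the results. General $F$ follows by approximation. To prove (9), we may assume
$$\mathcal E<\frac{\theta}{\Lambda^2(1+g)^2}. \tag{10}$$

*Step 1: a localized tilt.* Define
$$\chi(t)=\begin{cases}-\Lambda(1-t),&0\le t\le1,\\ 2\log t,&t\ge1,\end{cases}\qquad\psi=h+\chi(\varphi),\qquad M(\beta)=\int e^{\beta\psi}d\nu.$$
Since $\varphi^2-1\le e^{\chi(\varphi)}\le\varphi^2+1$, we have $4\le M(1)\le12$. As $\psi$ is bounded below, $M$ is continuous on $[0,1]$ and smooth on $(0,1)$.

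For $\beta\in[0,1]$ we have $\chi'(t)^2e^{\beta\chi(t)}\le\Lambda^2$. We also have $e^{\beta h}\le e^h$, because $h\ge0$. Minkowski's inequality therefore gives
$$\Bigl(\frac1{M(\beta)}\int\|\nabla\psi\|^2e^{\beta\psi}d\nu\Bigr)^{1/2}\le g+\Lambda\sqrt{\mathcal E/M(\beta)}.$$
Apply (4) to $F=e^{\beta\psi/2}$. Its left side is $\beta M'-M\log M$, so
$$\frac{d}{d\beta}\,\frac{\log M(\beta)}\beta\le\frac12\Bigl(g+\Lambda\sqrt{\mathcal E/M(\beta)}\Bigr)^2+\frac D{\beta^2}. \tag{11}$$

*Step 2: the mass stays above $\theta$.* Suppose that $M\ge\theta$ on $[\beta,1]$. By (10), the first term on the right of (11) is at most $\frac12\bigl(g+\frac1{1+g}\bigr)^2\le g^2/2+1$ on that interval. Integrate from $\beta$ to $1$, use $M(1)\ge1$, and multiply by $\beta$:
$$\log M(\beta)\ge-\beta(1-\beta)\Bigl(\frac{g^2}2+1\Bigr)-(1-\beta)D. \tag{12}$$
The right side is at least $-g^2/8-1/4-D>\log\theta$. By continuity, $M$ cannot reach $\theta$ as $\beta$ decreases from $1$. Thus (12) holds on $(0,1]$. In particular, $M(1/4)\ge\theta^{3/4}$.

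*Step 3: comparison with $\nu$.* On $\{\varphi<1/2\}$ we have $\psi\le h-\Lambda/2$. Apply Hölder's inequality on this set and on its complement:
$$\theta^{3/4}\le M(1/4)\le4^{1/4}e^{-\Lambda/8}+12^{1/4}\,\nu(\varphi\ge1/2)^{3/4}.$$
The first term on the right equals $\sqrt2e^{-2}\theta$, which is at most $\theta^{3/4}/2$. Hence $\nu(\varphi\ge1/2)\ge\theta/6$.

Since $\nu(\varphi=0)\ge1/2$, Cauchy–Schwarz gives
$$\operatorname{Var}_\nu\varphi\ge\frac12\int\varphi^2d\nu\ge\frac{\theta}{48}.$$
Finally, $\nu\le m$ gives $\operatorname{Var}_\nu\varphi\le C_P(\nu)\,\mathcal E$. This proves (9). ∎

### B.3. Proof of Theorem 4.3

Put $\tau=1+g^2+\log(1/\varepsilon)$.

*The initial level.* Draw $X_0\sim\nu$. Then $\mathbb Ee^{r_2(X_0)}/Z=1$, and (5) gives $Z\,\mathbb Ee^{-r_2(X_0)}\le e^{g^2}$. By Markov's inequality, $|r_2(X_0)-\log Z|\le\tau+2$ except with probability $\varepsilon/10$. Choose
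$$\ell_0=r_2(X_0)+\tau+2,\quad J=\lceil2\tau+4\rceil,\quad n=\lceil\log_2(4/\varepsilon)\rceil,\quad\delta=\frac\varepsilon{2n(J+1)}.$$
By Lemma 3.1, it remains to sample each admissible $\pi_\ell$ with error $\delta$.

*The exact chain.* Put $Q=C_0\tau$ for a large constant $C_0$, and $\eta=1/(Q(1+g)^2)$. Start the proximal sampler from a fresh draw of $\nu$. Since $\nu\le4\pi_\ell$, the initial $\chi^2$ divergence is at most $3$. Theorem 4.1 gives $C_P(\pi_\ell)\le C\tau^3e^{g^2/8}$. By Lemma 2.1, some $N\le CQ\tau^5e^{g^2/8}$ steps reach error $\delta/2$.

*One step.* Write $h=h_\ell$. We must sample from the law proportional to $e^h\nu_{y,\eta}$. Draw a reference point $X'\sim\nu_{y,\eta}$. Then make up to $\lceil Q\rceil$ proposals $X\sim\nu_{y,\eta}$, accepting each with probability $\min\{1,e^{h(X)-h(X')-2}\}$. Return the first accepted point, or $X'$ if there is none.

Let $\bar h$ be the mean of $h$ under $\nu_{y,\eta}$. By (5) after rescaling, $h-\bar h$ is sub-Gaussian with variance proxy $\eta g^2\le1/Q$. So $|h-\bar h|\le1$ except with probability $2e^{-Q/2}$.

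Condition on $|h(X')-\bar h|\le1$. Each proposal is then accepted with probability at least $e^{-4}/2$. The truncation at $1$ acts only on $\{h>\bar h+1\}$. By Cauchy–Schwarz and Jensen,
$$\int_{\{h>\bar h+1\}}e^{h-\bar h}d\nu_{y,\eta}\le Ce^{-Q/4},\qquad\int e^{h-\bar h}d\nu_{y,\eta}\ge1.$$
Thus one step has error at most $Ce^{-cQ}$, uniformly in $y$. For large $C_0$, the accumulated error $CNe^{-cQ}$ is at most $\delta/2$. The total cost is $O(nJNQ)=O(\tau^9e^{g^2/8})$. ∎

### B.4. Proof of Lemma 4.4

Mollifying $r_1$ and $r_2$ preserves Assumption 2 and changes them by a uniformly small amount. We may therefore assume that they are smooth and pass to the limit.

*The defective inequality.* We follow the transport argument of Cordero-Erausquin (2002). Let $F$ be smooth and compactly supported, with $\int F^2d\nu=1$. Let $x+v(x)$ be the Brenier map from $F^2\nu$ to $\nu$. The Monge–Ampère equation, the bound $\log\det(I+\nabla v)\le\operatorname{tr}\nabla v$, and Lemma A.1 give, $F^2\nu$-almost everywhere,
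$$\log F^2\le-\langle\nabla U,v\rangle-\tfrac12\|v\|^2+D+\operatorname{tr}\nabla v.$$
The pointwise trace is bounded by the distributional divergence, because the Brenier potential is convex. Integrating by parts,
$$\operatorname{Ent}_\nu(F^2)\le\int\bigl(-2F\langle\nabla F,v\rangle-\tfrac12F^2\|v\|^2\bigr)d\nu+D\le2\int\|\nabla F\|^2d\nu+D.$$

*The Poincaré constants.* We use the following consequence of Eberle (2016, Theorem 1 and Corollary 2). Suppose that $\nabla W$ is Lipschitz and
$$\langle\nabla W(x)-\nabla W(y),x-y\rangle\ge k(\|x-y\|)\,\|x-y\|^2,$$
where $k$ is continuous on $(0,\infty)$ and $k\ge1/2$ on $[R_0,\infty)$. Then the Langevin semigroup contracts a distance equivalent to $W_1$ at rate at least
$$\frac{c}{(1+R_0)^2}\exp\Bigl(-\frac14\int_0^{R_0}s\,k(s)_-\,ds\Bigr).$$
By reversibility, this is also a lower bound on the spectral gap.

For $W=V$, use continuous minorants of $k(s)=1-2g/s-(L+1)\mathbf 1_{s<R}$, with $R_0=1+R+4g$. Here
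$$\frac14\int_0^\infty s\,k(s)_-\,ds\le\frac14\int_0^{2g}(2g-s)\,ds+\frac D4=\frac{g^2}2+\frac D4.$$
Setting $g=0$ gives the bound for $\nu$. ∎

### B.5. Proof of Theorem 4.5

Applying (8) to $U$ and to $V$ gives $|\log Z-r_2(0)|\le C_1\Theta^3$ for a universal $C_1$. Take $\ell_0=r_2(0)+C_1\Theta^3$ and $J=\lceil2C_1\Theta^3\rceil$, and define $n,\delta$ as in Appendix B.3.

By Theorem 4.1 and Lemma 4.4, every admissible level has
$$C_P(\pi_\ell)\le\mathrm{poly}(\Theta)\,e^{g^2/8+5D/4}.$$
Lemma A.2 supplies each of the at most $n(J+1)$ draws, and Lemma 3.1 gives the first claim. For the second, apply Lemma A.2 to $W=V$ with the bound on $C_P(\pi)$ from Lemma 4.4. ∎

### B.6. Proof of Theorem 5.1

*The hidden set.* Let $H\ge3$, $d\ge H^6$ and $0<a\le H/2$. For a unit vector $u$, define
$$q_0(x)=\frac{(\|x\|-\sqrt d)_+}{H},\qquad q_u(x)=\max\{q_0(x),\,H(\langle u,x\rangle-a)\}.$$
Both functions are convex and $H$-Lipschitz. They agree outside the closed set
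$$S_u=\{x:H(\langle u,x\rangle-a)\ge q_0(x)\}.$$
Since $aH^2\le\sqrt d$, every $x\in S_u$ is nonzero and satisfies
$$\langle u,x\rangle\ge a+\frac{(\|x\|-\sqrt d)_+}{H^2}\ge\frac{a\|x\|}{\sqrt d}.$$
For uniform $u$ and a fixed unit vector $e$, we have $\mathbb P(\langle u,e\rangle\ge t)\le e^{-dt^2/2}$ (Ball, 1997, Lemma 2.2). Therefore
$$\mathbb P_u(x\in S_u)\le e^{-a^2/2}\quad\text{for every }x. \tag{13}$$
Moreover, $q_u\ge q_0$. So whenever $\operatorname{Prox}_{\lambda q_0}(y)\notin S_u$, the proximal points of $q_u$ and $q_0$ agree near $y$, and so do their Moreau envelopes.

Let $\gamma_d$ be the standard Gaussian measure. By (5), $\int e^{q_0}d\gamma_d\le1+e^{1/18}\le e^3/8$.

*Parts (a) and (b).* Take $a=H/2-3/H$ and $\pi^u\propto e^{q_u}\gamma_d$. Then $\int e^{q_u}d\gamma_d\ge e^{H^2/2-aH}=e^3$, so $\pi^u(S_u)\ge7/8$. A correct algorithm must output a point of $S_u$ with probability at least $5/8$.

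Run the algorithm with $q_0$ in place of $q_u$. Record the points of its local queries, the answers to its proximal queries to $q_0$, and its output. These at most $N+1$ points are independent of $u$. If none lies in $S_u$, the run with $q_u$ is identical. Averaging over $u$ and using (13),
$$N+1\ge\tfrac58e^{a^2/2}\ge\tfrac58e^{H^2/8-3/2}\ge\tfrac18e^{H^2/8}.$$

For (a), take $H=g$ and $r_2=q_u$. For (b), take $H=2g-2/g$ and
$$f=\tfrac12\|x\|^2-\tfrac H2\langle u,x\rangle,\qquad r_2=q_u-\tfrac H2\langle u,x\rangle.$$
The Lipschitz constant of $r_2$ is at most $H/2+1/H\le g$. The sum oracle sees only $V=\|x\|^2/2-q_u$, so the argument above applies. Finally, $H^2/8\ge g^2/2-1$.

*Part (c).* Take $H=R/4$, $a=H/4-3/H$, $\lambda=1/2$ and $f=\|x\|^2/2-q_u^\lambda$. The envelope $q_u^\lambda$ is convex, $2$-smooth and $H$-Lipschitz. Hence $f$ is $1$-smooth and $(1/2,4H)$-distant dissipative.

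We have $q_0^\lambda\le q_0$ and $q_u^\lambda\ge H(\langle u,x\rangle-a)-H^2/4$. The latter gives $\int e^{q_u^\lambda}d\gamma_d\ge e^3$. Repeat the preceding argument with $S_u$ replaced by its preimage under $\operatorname{Prox}_{\lambda q_0}$. It gives
$$N+1\ge\tfrac58e^{a^2/2}\ge\tfrac58e^{H^2/32-3/4}\ge\tfrac14e^{R^2/512}.\qquad∎$$

### B.7. Proof of Theorem 5.4

Write $d=k+2m$ with $k=\alpha\sqrt d+O(1)$, where $\alpha$ is a small universal constant.

*Step 1: the body.* There is a linear map $A:\mathbb R^k\to\mathbb R^{m\times m}$ with
$$\|A(y)\|_{\rm op}\le\|y\|/2,\qquad\|A(y)\|_F^2=\kappa\|y\|^2,\qquad\kappa=c_0m,$$
where $c_0>0$ is universal. Indeed, with high probability a standard Gaussian linear map has operator norm at most $C\sqrt m\|y\|$ and Frobenius norm at least $m\|y\|/2$, for all $y$. Precompose it with a matrix of norm at most $2/m$ to make it a Frobenius isometry, and multiply by $\sqrt{c_0m}$. The ratio $k^2/\kappa$ tends to $2\alpha^2/c_0$, a constant that we can make as small as needed.

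For an invertible $k\times k$ matrix $B$ with $\|B\|_{\rm op}\le1$, put
$$\Sigma(x)=I+\begin{pmatrix}0&A(Bx)\\A(Bx)^\top&0\end{pmatrix},\qquad K_B=\{(x,z):\|x\|\le1,\ zz^\top\preceq\Sigma(x)\}.$$
This set is convex, since $\Sigma$ is affine and $zz^\top$ is matrix convex. For $\|x\|\le1$ we have $\frac12I\preceq\Sigma(x)\preceq\frac32I$, so $K_B$ lies between the required balls.

*Step 2: a projection costs $O(b^2)$ products with $B$ and $B^\top$.* Let $(x_0,z_0)$ be a query. By Lagrange duality, half the squared distance from $z_0$ to the ellipsoid $\{z:zz^\top\preceq\Sigma(x)\}$ equals
$$\max_{s\ge0}\Psi(x,s),\qquad\Psi(x,s)=\tfrac s2\,z_0^\top(sI+\Sigma(x))^{-1}z_0-\tfrac s2.$$
At the optimal $s$, the nearest point is $\Sigma(sI+\Sigma)^{-1}z_0$. Its norm is at most $2$, and at least $1/\sqrt2$ if $s>0$. So the optimal $s$ lies in the interval
$$\mathcal I=\{s\ge0:\ 1+2s\ge\|z_0\|/2,\ s\le3\|z_0\|\},$$
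which does not depend on $x$. For $s\in\mathcal I$, differentiating the resolvent twice gives
$$0\preceq\nabla_x^2\Psi\preceq\frac{s\|z_0\|^2}{4(s+1/2)^3}\,I\preceq4I.$$

Thus $\mathcal L(x,s)=\frac12\|x-x_0\|^2+\Psi(x,s)$ is $1$-strongly convex and $5$-smooth in $x$ on the unit ball. It is concave in $s$ and $2^{O(b)}$-Lipschitz in both variables. Its value and $x$-gradient cost one product with $B$ and one with $B^\top$.

For fixed $s$, projected gradient descent finds the minimizer $x(s)$ and the minimum $\Phi(s)$ to accuracy $2^{-Cb}$ in $O(b)$ steps. Ternary search maximizes the concave function $\Phi$ to such accuracy with $O(b)$ evaluations. If $x_*$ is the first component of the projection, the minimax theorem and strong convexity give
$$\tfrac12\|x(s)-x_*\|^2\le\mathcal L(x_*,s)-\Phi(s)\le\max_{\mathcal I}\Phi-\Phi(s).$$
Finally, project $z_0$ onto the ellipsoid at the computed $x$. For large enough $C$, this gives a point of $K_B$ whose squared distance to the query is within $2^{-2b}$ of optimal. Such a point is within $2^{-b}$ of the projection.

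*Step 3: the marginal of the target.* Since $K_B$ contains the ball of radius $1/2$, its $s$-neighbourhood has volume at most $e^{2ds}\operatorname{vol}K_B$. Hence
$$\int_{K_B^c}e^{-r_1}\le\operatorname{vol}(K_B)\int_0^\infty200d\,e^{-200ds}(e^{2ds}-1)\,ds=\frac{\operatorname{vol}K_B}{99}.$$
Also $0\le f\le1/160$ on $K_B$. So the target is within $0.02$ of the uniform law on $K_B$.

The $x$-marginal of that uniform law is proportional to $\det\Sigma(x)^{1/2}$ on the unit ball. Expanding in the singular values of $A(Bx)$ gives
$$0\le-\tfrac12\log\det\Sigma(x)-\tfrac\kappa2\|Bx\|^2\le\tfrac\kappa8\|Bx\|^4.$$
Let $\rho_B\propto e^{-\kappa\|Bx\|^2/2}\mathbf 1_{\|x\|\le1}$. Under $\rho_B$, given the direction of $x$, the variable $\kappa\|Bx\|^2$ is a $\chi^2_k$ variable conditioned to lie below a threshold. Its second moment is therefore at most $3k^2$. It follows that the marginal is within $k^2/\kappa\le0.01$ of $\rho_B$. So the $x$-part of the algorithm's output is within $0.28$ of $\rho_B$.

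*Step 4: samples detect a small singular value.* Let $\Gamma$ be a standard Gaussian $k\times k$ matrix and $B=\Gamma/(3\sqrt k)$. Then $\|B\|_{\rm op}\le1$ with probability $1-o(1)$. Consider the events
$$E_1=\{\rho_B(\|x\|\le0.1)\ge0.99\},\qquad E_2=\{\kappa\,\sigma_{\min}(B)^2\le1\}.$$

Without its truncation, $\rho_B$ is the law of $3\sqrt{k/\kappa}\,\Gamma^{-1}\xi$ for a standard Gaussian vector $\xi$. By rotation invariance, $\|\Gamma^{-1}\xi\|$ has the law of $\|\xi\|/|\zeta|$, with an independent $\zeta\sim\mathcal N(0,1)$. For small $\alpha$, the norm of this sample therefore exceeds $0.1$ with probability at most $1/400$. Truncation only increases the mass of $\{\|x\|\le0.1\}$, so Markov's inequality gives $\mathbb P(E_1)\ge3/4$.

On $E_2$, condition on the component of $x$ orthogonal to the least right singular vector. This gives
$$\rho_B(\|x\|\le0.1)\le\frac{0.2}{1.98\,e^{-1/2}}<0.17.$$
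When $\|B\|_{\rm op}\le1$, the output thus satisfies $\|x\|\le0.1$ with probability at least $0.71$ on $E_1$ and at most $0.45$ on $E_2$.

Let $N$ be the sampler's number of queries. For any fixed $p>0$, a constant number of runs distinguishes $E_1$ from $E_2$ with error at most $p/4$. By Step 2, this test uses at most $C_pNb^2$ products with $\Gamma$ or $\Gamma^\top$. We cut it off at that number also when $\|B\|_{\rm op}>1$.

*Step 5: few products cannot detect it.* Suppose that the test uses at most $k/4$ products. After each product $\Gamma x$, also reveal $\Gamma^\top\Gamma x$. Let $\mathcal R$ and $\mathcal T$ be the spans of the vectors multiplied by $\Gamma$ and by $\Gamma^\top$, respectively. Then $\Gamma\mathcal R\subset\mathcal T$ and $\dim\mathcal T\le k/4$. By successive Gaussian conditioning, given the transcript, $P_{\mathcal T^\perp}\Gamma P_{\mathcal R^\perp}$ is a standard Gaussian map from $\mathcal R^\perp$ to $\mathcal T^\perp$.

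The subspace $\mathcal F=\ker(P_{\mathcal T}\Gamma)$ is determined by the transcript and has dimension $n=\dim\mathcal T^\perp\ge3k/4$. For $x\in\mathcal F$,
$$\Gamma x=P_{\mathcal T^\perp}\Gamma P_{\mathcal R^\perp}x.$$
Since $\Gamma$ is almost surely invertible, the contraction $P_{\mathcal R^\perp}$ is injective on $\mathcal F$. Hence $\sigma_{\min}(\Gamma)$ is at most the least singular value of a conditionally standard Gaussian $n\times n$ matrix.

That singular value, multiplied by $\sqrt n$, has limiting distribution function $1-e^{-t-t^2/2}$ (Edelman, 1988). The event $E_2$ says that $\sqrt k\,\sigma_{\min}(\Gamma)\le3k/\sqrt\kappa$, and the right side tends to a positive constant. So for large $d$ there is a universal $p\in(0,1)$, not depending on the test, with $\mathbb P(E_2\mid\text{transcript})\ge p$.

Use this $p$ in Step 4. The test answers $E_1$ with probability at least $1/2$. It therefore answers $E_1$ while $E_2$ holds with probability at least $p/2$. But its error bound makes this probability at most $p/4+o(1)$, a contradiction. Hence $C_pNb^2>k/4$, that is, $N\ge c\sqrt d/b^2$. ∎
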